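\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Near-Optimal Economic Dispatch Under Decentralized Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the steady-state cost of decentralized integral frequency control in a connected, lossless power grid, under the DC power flow model. The grid starts at rest, and the power at one bus changes by $\Delta p$. For quadratic costs $a_ju_j^2/2$ and controller gains $h/a_j$, Zhang and Modiano bounded the excess over the optimal cost by $4(\Delta p)^2nh/(b\lambda_2)$, where $n$ is the number of buses, $b$ is the smallest line susceptance in absolute value, and $\lambda_2$ is the algebraic connectivity. We prove their theorem by factoring a difference of squares and then maximizing a scalar quadratic. The proof gives the smaller bound $(\Delta p)^2h/(4b\lambda_2)$, and a two-bus example shows that the constant $1/4$ cannot be lowered.

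With the constant $1/2$, the argument also covers their controller for differentiable, strictly convex costs that are minimized at zero, under capacity ranges that contain zero.
\end{abstract}

\section{Introduction}
When a load or a renewable source changes, a power grid has two tasks. Frequency regulation brings the frequency back to its nominal value, and economic dispatch divides the required power among the buses at the least total cost. The first task can be done with local measurements. The second asks distant buses to agree on a marginal cost, and is usually done by communication.

Integral control has been applied to both tasks. Zhao, Mallada, and D\"orfler \cite{zhao} showed that local integrators restore the frequency, and that the optimal dispatch is obtained if neighbors also average their marginal costs. A leaky integrator shares power without communication, but leaves a frequency error \cite{weitenberg}.

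Zhang and Modiano \cite{zhang} showed that local integrators alone come close to the optimal dispatch, if the gains are small and inversely proportional to the cost coefficients. Theirs is the closest earlier work, and contains the only proof of their cost bound that we know. That proof solves for the phase angles through the pseudo-inverse of the weighted Laplacian, and bounds the entries of the pseudo-inverse by a spectral decomposition. It then uses the signs of the steady-state controls to bound the differences between marginal costs, and passes to the total cost by a redispatch argument.

Related questions arise in distributed optimization. Liang, Zeng, and Hong \cite{liang1} studied a resource allocation algorithm whose equilibrium equations have the same form as the steady-state equations below, and local constraints were added in \cite{liang2}. These works bound the distance to the optimizer for small values of a tuning parameter, with constants that depend on the costs. The Laplacian term in such equations acts as a quadratic penalty on disagreement, a viewpoint taken for distributed gradient methods in \cite{li}.

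In this paper, we prove the theorem of Zhang and Modiano without solving for, or estimating, the steady state. The cost gap equals a linear function of the phase angle changes minus a quadratic one, and we bound it by completing the square. Completing the square against a penalty term is a standard device in the analysis of penalty methods (see \cite{bertsekas} for background). Our contribution is to notice that it replaces the steps listed above, and that it improves the bound by a factor of $16n$.

Section~\ref{sc:model} sets up the model. Section~\ref{sc:control} states and proves the theorem. Section~\ref{sc:extension} treats convex costs and capacity constraints. Section~\ref{sc:example} gives the example for the constant, and Section~\ref{sc:conclusion} summarizes the results.

\section{Model}\label{sc:model}
We use the model of \cite{zhang}. The buses and lossless lines form a connected graph $G(V,E)$ with $n\ge2$ nodes. The susceptance of line $(i,j)$ has absolute value $B_{ij}>0$, and $b$ is the least of these values. Let $L$ be the weighted Laplacian, that is, the symmetric matrix with
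\[
 y^\top Ly=\sum_{(i,j)\in E}B_{ij}(y_i-y_j)^2 .
\]
Its kernel consists of the constant vectors, and its range consists of the vectors whose entries sum to zero. The algebraic connectivity $\lambda_2>0$ of the unweighted graph is the minimum of $\sum_{(i,j)\in E}(y_i-y_j)^2$ over zero-sum vectors with Euclidean norm $\|y\|=1$. Since every $B_{ij}\ge b$,
\begin{equation}\label{eq:conn}
 y^\top Ly\ge b\lambda_2\|y\|^2\quad\text{whenever }\textstyle\sum_jy_j=0 .
\end{equation}

Bus $j$ has phase angle $\theta_j\in\mathbb R$, frequency deviation $\omega_j=\dot\theta_j$, unadjustable power $p_j$, and controllable power $u_j$. Under the DC power flow model,
\begin{equation}\label{eq:swing}
 M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-(L\theta)_j,\quad\forall j\in V,
\end{equation}
where $D_j$ is the damping and $M_j$ is the inertia, with $M_j=0$ at a load. The grid is initially at rest, with $u=0$ and $L\theta^0=p^0$. At time zero, the power at an arbitrary bus $k$ changes by $\Delta p$. Thus $p=p^0+\Delta p\,e_k$, where $e_k$ is the $k$-th unit vector.

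Economic dispatch minimizes
\[
 F(u)=\sum_{j\in V}\tfrac12a_ju_j^2,\qquad a_j>0,
\]
subject to $p+u=L\theta$ for some $\theta$, or equivalently, subject to $\sum_ju_j=-\Delta p$. At the optimum $u^*$, the marginal cost $a_ju_j^*$ does not depend on $j$. Hence
\begin{equation}\label{eq:opt}
 u^*=-\Delta p\,\pi,\qquad \pi_j=\frac{1/a_j}{\sum_i1/a_i}.
\end{equation}
The shares $\pi_j$ are nonnegative and sum to one.

\section{Decentralized integral control}\label{sc:control}
Each bus integrates its own frequency deviation:
\begin{equation}\label{eq:control}
 \dot u_j=-K_j\omega_j,\quad\forall j\in V.
\end{equation}
In a steady state $u$ is constant, so $\omega=0$. Convergence to a steady state for positive gains is treated in \cite{zhao}. As in \cite{zhang}, the theorem concerns the cost of that state.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sc:model}, let $K_j=h/a_j$ with $h>0$. After a power change $\Delta p$ at any one bus, the steady-state control $u$ satisfies
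\[
 F(u)-F(u^*)\le\frac{(\Delta p)^2h}{4b\lambda_2}.
\]
In particular, the gap is at most $4(\Delta p)^2nh/(b\lambda_2)$, which is Theorem~1 of \cite{zhang}.
\end{theorem}

\begin{remark}
The bound depends on the grid only through $b\lambda_2$. For a prescribed cost gap, it allows a gain $16n$ times as large as the earlier bound does.
\end{remark}

\begin{remark}
The theorem fails if $1/4$ is replaced by any smaller absolute constant. See Section~\ref{sc:example}.
\end{remark}

We derive two steady-state relations, and then prove the theorem from them.

\subsection{Preliminaries and intuition}
Let $x=\theta-\theta^0$ be the steady-state change in the phase angles. Integrating Eq.~(\ref{eq:control}) from time zero gives
\begin{equation}\label{eq:price}
 a_ju_j=-hx_j,\quad\forall j\in V.
\end{equation}
Setting $\omega=0$ in Eq.~(\ref{eq:swing}) and subtracting $L\theta^0=p^0$ gives
\begin{equation}\label{eq:flow}
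 u=Lx-\Delta p\,e_k .
\end{equation}
These two relations are also the starting point in \cite{zhang}.

By Eq.~(\ref{eq:price}), the marginal costs differ only as far as the angle changes differ. By Eq.~(\ref{eq:flow}), those same differences move power from cheap buses to expensive ones. The first effect contributes a linear term to the cost gap, and the second contributes a negative quadratic term. Their sum has a maximum, so we do not need to find $x$.

\subsection{Proof of Theorem~\ref{th:main}}
Let $y$ be obtained from $x$ by subtracting the mean of its entries, so that $\sum_jy_j=0$ and $Ly=Lx$. Let $w=\Delta p\,(e_k-\pi)$. By Eqs.~(\ref{eq:opt}) and (\ref{eq:flow}), $u^*-u=w-Ly$. Factor the cost gap as
\[
 F(u)-F(u^*)=\tfrac12\sum_j(a_ju_j+a_ju_j^*)(u_j-u_j^*).
\]
By Eq.~(\ref{eq:price}) and the equality of the optimal marginal costs, the first factor is $-hy_j$ plus a constant independent of $j$. The constant drops out, because $\sum_ju_j=\sum_ju_j^*=-\Delta p$. Therefore,
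\begin{equation}\label{eq:gap}
 F(u)-F(u^*)=\tfrac h2\,y^\top(w-Ly).
\end{equation}
Apply Eq.~(\ref{eq:conn}), and maximize each summand over $y_j$:
\begin{equation}\label{eq:square}
 y^\top(w-Ly)\le\sum_j\bigl(w_jy_j-b\lambda_2y_j^2\bigr)\le\frac{\|w\|^2}{4b\lambda_2}.
\end{equation}
Since the $\pi_j$ are nonnegative and sum to one,
\begin{equation}\label{eq:norm}
 \|w\|^2=(\Delta p)^2\Bigl(1-2\pi_k+\sum_j\pi_j^2\Bigr)\le2(\Delta p)^2 .
\end{equation}
Eqs.~(\ref{eq:gap})--(\ref{eq:norm}) give $F(u)-F(u^*)\le(\Delta p)^2h/(4b\lambda_2)$. \qed

\section{Convex costs and capacity constraints}\label{sc:extension}
Zhang and Modiano extend their controller to more general costs and to limited capacities \cite[Section V-A]{zhang}. Let the cost $f_j:\mathbb R\to\mathbb R$ at bus $j$ be differentiable and strictly convex, with minimum $f_j(0)=0$. Let $u_j$ be restricted to a closed interval $I_j$ that contains zero and may be all of $\mathbb R$. Economic dispatch now minimizes $F(u)=\sum_jf_j(u_j)$ subject to $\sum_ju_j=-\Delta p$ and $u_j\in I_j$. Each bus keeps a virtual price $v_j$, starting from zero, and sets
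\begin{equation}\label{eq:convexcontrol}
 \dot v_j=-h\omega_j,\qquad u_j=\arg\min_{s\in I_j}\,\{f_j(s)-v_js\}.
\end{equation}
The rule in \cite{zhang} clips $(f_j')^{-1}(v_j)$ to $I_j$, and agrees with this minimizer wherever it is defined.

\begin{corollary}\label{th:convex}
For these costs and capacity ranges, any steady state reached under Eq.~(\ref{eq:convexcontrol}) after a power change $\Delta p$ at one bus has a cost within $(\Delta p)^2h/(2b\lambda_2)$ of the optimum.
\end{corollary}

\begin{proof}
Eq.~(\ref{eq:flow}) still holds, so the steady-state control $u$ is feasible. An optimum $u^*$ exists, because the feasible set is closed and $f_j(s)\to\infty$ as $|s|\to\infty$. No two entries of $u^*$ have opposite signs, since moving both toward zero by the same small amount would preserve feasibility and lower the cost. Hence $u^*=-\Delta p\,\pi$ for some nonnegative shares $\pi_j$ that sum to one.

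Define $x$, $y$, and $w$ as before, using these shares. Eq.~(\ref{eq:convexcontrol}) gives $v=-hx$ and $f_j(u_j)-v_ju_j\le f_j(u_j^*)-v_ju_j^*$. Summing over $j$,
\[
 F(u)-F(u^*)\le h\,x^\top(u^*-u)=h\,y^\top(w-Ly).
\]
Now apply Eqs.~(\ref{eq:square}) and (\ref{eq:norm}).
\end{proof}

Taking every $I_j=\mathbb R$ gives Corollary~1 in the arXiv version of \cite{zhang}, with the bound divided by $8n$.

\section{Numerical example}\label{sc:example}
Consider two buses joined by a line of unit susceptance, so that $b=1$ and $\lambda_2=2$. Take $h=1$, and quadratic costs with $a_1=1-\epsilon$ and $a_2=\epsilon$, where $0<\epsilon<1$. Let the load at bus 1 rise by one unit, so that $\Delta p=-1$.

Eqs.~(\ref{eq:price}) and (\ref{eq:flow}) reduce to $u_1+u_2=1$ and $u_2=a_1u_1-a_2u_2$. The steady state and the optimum are therefore
\[
 u=\Bigl(\frac{1+\epsilon}2,\frac{1-\epsilon}2\Bigr),\qquad u^*=(\epsilon,1-\epsilon).
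\]
Their costs are $(1-\epsilon)(1+3\epsilon)/8$ and $\epsilon(1-\epsilon)/2$, so
\[
 F(u)-F(u^*)=\frac{(1-\epsilon)^2}{8}.
\]
For $\epsilon=0.01$, the gap is about $0.1225$. The bound of Theorem~\ref{th:main} is $0.125$, and that of \cite{zhang} is $4$. As $\epsilon\to0$, the gap tends to the bound of Theorem~\ref{th:main}, so its constant cannot be lowered.

\section{Conclusion}\label{sc:conclusion}
We gave a short proof of the Zhang--Modiano cost bound for decentralized integral control, under the DC model and a power change at one bus. For quadratic costs, the proof consists of an identity for the cost gap and the maximization of a scalar quadratic. It removes the factor $n$ and yields the best absolute constant. The same estimate handles the convex costs and capacity ranges of Section~\ref{sc:extension}, with a loss of a factor of two.

\end{document}
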